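# Smoothed Agnostic Learning below the Gaussian Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothed agnostic learner competes with the best concept evaluated on inputs perturbed by $\mathcal N(0,\sigma^2I)$. Diakonikolas and Kane proved that, for halfspaces under subgaussian marginals, this task has Statistical Query (SQ) complexity $d^{\Omega(1/\sigma^2+\log(1/\epsilon))}$. They also proved that under the Gaussian every concept class is learnable in time $d^{O(\log(1/\epsilon)/\sigma^2)}$. We ask what becomes of these two facts when the tails are lighter, of order $\exp(-|t|^\alpha)$ with $\alpha>2$, and we find two thresholds.

The first is $\alpha=2$. For every $\alpha>2$ and $\epsilon\le\sigma$, we learn halfspaces in time
$$\mathrm{poly}(d,1/\epsilon)\cdot\exp\Big(O\big((\sqrt{\log(1/\epsilon)}/\sigma)^{\alpha/(\alpha-1)}\big)\Big),$$
which is fully polynomial for fixed $\sigma$. An SQ lower bound matches this up to a polynomial.

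The second is $\alpha=4$. For fixed $\sigma$ and $\epsilon$, the sample complexity of learning *all* Boolean functions is $\exp(\Theta(d^{4/\alpha-1}))$ for $\alpha<4$, is $d^{\Theta(1/\sigma^4)}$ for $\alpha=4$, and is bounded independently of $d$ for $\alpha>4$. Both upper bounds rest on a multiscale decomposition of light-tailed random vectors.

## 1 Introduction

An agnostic learner sees examples from an arbitrary distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and must predict nearly as well as the best function in a class $\mathcal C$. This is intractable even for simple classes. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [CKKMS24] therefore proposed a weaker benchmark. For $f:\mathbb R^d\to\{\pm1\}$ and $z\sim\mathcal N(0,I)$, write
$$T_\sigma f(x)=\mathbf E_z f(x+\sigma z),\qquad \mathrm{err}_\sigma(f)=\Pr[f(x+\sigma z)\ne y]=\tfrac12\mathbf E|y-T_\sigma f(x)|.$$

**Definition 1.1 (Smoothed Agnostic Learning [CKKMS24]).** An algorithm learns $\mathcal C$ under a family of marginals if the following holds for every $D$ whose $x$-marginal lies in the family. With probability $0.99$, its output $h$ satisfies $\Pr[h(x)\neq y]\le \mathrm{OPT}_\sigma+\epsilon$, where $\mathrm{OPT}_\sigma=\inf_{f\in\mathcal C}\mathrm{err}_\sigma(f)$.

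Throughout, $0<\sigma\le1$ and $0<\epsilon\le1/10$, and the marginal is unknown to the learner.

Two families of marginals are known to behave very differently. On the unit ball, halfspaces and other low-dimensional concepts can be learned in time $\mathrm{poly}(d)$ times a function of the other parameters, by kernel methods [SSS11] or random projection [CKKMS24].

For subgaussian marginals, polynomial regression learns functions of $K$ linear forms in time $d^{\tilde O(K/\sigma^2)\log(1/\epsilon)}$ [KW25]. Diakonikolas and Kane [DK26] showed that a growing exponent is unavoidable here. For $\epsilon\le\sigma$, Gaussian halfspaces already have SQ complexity $d^{\Omega(1/\sigma^2+\log(1/\epsilon))}$. They also showed that arbitrary concept classes are not much harder under the Gaussian. In unsmoothed agnostic learning, growing exponents have been avoided by allowing label queries [DKKTZ23] or by weakening the error guarantee (see, e.g., [DKM26]).

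The paper [DK26] ends by asking about heavier tails. We look in the other direction, at the range between the two families above:

*How light must the tails be for smoothed agnostic learning to escape the curse of dimensionality?*

**Definition 1.2.** A random vector $x$ is *$\alpha$-light* if $(\mathbf E|w\cdot x|^p)^{1/p}\le p^{1/\alpha}$ for all unit vectors $w$ and all $p\ge1$.

Up to scaling, this says that every projection has tails $\exp(-|t|^\alpha)$. The case $\alpha=2$ is the subgaussian family, and $\alpha=\infty$ is the unit ball. We fix $2<\alpha<\infty$ and put
$$\gamma=\tfrac12-\tfrac1\alpha>0 .$$
One example has independent coordinates $x_k=\pm c\,k^{-\gamma}$, and the family is closed under rotations and mixtures. An $\alpha$-light vector can have length of order $d^{1/\alpha}$, so rescaling it into the unit ball gives bounds exponential in a power of $d$. To our knowledge, the best previous algorithm for this family is polynomial regression in all $d$ variables.

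**Statistical Query Model.** An SQ algorithm [Kea98] chooses functions $q:\mathbb R^d\times\{\pm1\}\to[-1,1]$ and receives $\mathbf E\,q(x,y)$ up to an additive tolerance. It has *complexity* $Q$ if it makes at most $Q$ queries, each of tolerance at least $1/Q$. We call it *efficient* if its own computation, its queries and its hypothesis all run in time $\mathrm{poly}(d,Q)$. An efficient SQ algorithm can be simulated from samples in time $\mathrm{poly}(d,Q)$.

**Concept Classes.** A *$K$-index model* is a measurable function $f:\mathbb R^d\to\{\pm1\}$ that depends only on the projection of $x$ to some $K$-dimensional subspace. Halfspaces $\mathrm{sign}(w\cdot x-t)$ have $K=1$.

### 1.1 Our Results and Techniques

Our main result is that the hardness found in [DK26] disappears as soon as $\alpha>2$.

**Theorem 1.3 (Main Result).** Let $\ell=K\log(2/\sigma)+\log(1/\epsilon)$. There is an efficient SQ algorithm that learns $K$-index models under $\alpha$-light marginals with complexity
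$$d^{O(1)}\exp\Big(O_\alpha\big(\ell+(\sqrt\ell/\sigma)^{\alpha/(\alpha-1)}\big)\Big).$$

Since $\alpha/(\alpha-1)<2$, this is $\mathrm{poly}(d,2^K,1/\epsilon)$ for every fixed $\sigma$. For halfspaces with $\epsilon\le\sigma$ we have $\ell=O(\log(1/\epsilon))$, and then both terms in the exponent are necessary.

**Theorem 1.4 (Matching SQ Lower Bound).** Let $\epsilon\le\sigma$, let $M=(\sqrt{\log(1/\epsilon)}/\sigma)^{\alpha/(\alpha-1)}$, and let $d\ge M$. Every SQ algorithm that learns halfspaces under $\alpha$-light marginals has complexity $\exp(\Omega_\alpha(\log(1/\epsilon)+M))$.

For the class of all measurable Boolean functions, the threshold lies elsewhere.

**Theorem 1.5 (Arbitrary Concept Classes).** Let $d\ge\sigma^{-1/\gamma}$ and
$$\Psi=\sum_{k=1}^d\min\{1,\;\sigma^{-4}k^{-4\gamma}\}.$$
Under $\alpha$-light marginals, the class of all functions can be learned from $N=\mathrm{poly}(1/\epsilon)\,e^{O_\alpha(\Psi)}$ samples in time $\mathrm{poly}(d,N)$. Every algorithm needs $\Omega_\alpha(\epsilon^{-2}+e^{c\Psi})$ samples, for some $c=c(\alpha)>0$.

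Evaluating the sum gives three regimes.

| Tails | The factor $e^{\Theta(\Psi)}$ |
|---|---|
| $2<\alpha<4$ | $\exp\Theta(d^{4/\alpha-1}/\sigma^4)$ |
| $\alpha=4$ | $(2d\sigma^4)^{\Theta(1/\sigma^4)}$ |
| $\alpha>4$ | $\exp\Theta(\sigma^{-2\alpha/(\alpha-2)})$ |

So for $\alpha>4$, a tail bound alone lets one compete with every function, using a number of samples independent of $d$. For $\alpha<4$, some marginals with lighter tails than the Gaussian are far harder than the Gaussian.

**Technical Overview.** The $k$-th eigenvalue of $\mathbf E\,xx^\top$ is $O(k^{-2\gamma})$, so principal component analysis (PCA) reduces the dimension for halfspaces to $\mathrm{poly}(1/\sigma\epsilon)$. Polynomial regression in that dimension is still superpolynomial in $1/\epsilon$. One would like to use lower degree in directions of lower variance. But small variance does not imply small higher moments, as a uniformly random coordinate vector shows.

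We replace the eigenspaces by a nonlinear decomposition $x\approx\sum_ju_j(x)$ (Proposition 3.1). The piece $u_j$ has the length and the tails of a scaled Gaussian in dimension $n_j=2^jn_0$, although it need not lie near any subspace. We construct it by repeatedly adding Gaussian noise and taking the posterior mean. The tail bounds come from entropy dissipation, in the spirit of [BG99, OV00].

Posterior means are expensive, so the algorithm finds a substitute by convex optimization. As in robust statistics [HL18, KSS18], it enforces moment bounds through sum-of-squares certificates, whose existence follows from [DHPT25]. Certificates in the ambient dimension would be too large, so we certify $u_j$ on random blocks of $n_j$ coordinates.

Finally, we multiply $u_j$ by $\zeta^j$. For small $\zeta$ the input is short, and methods for bounded inputs apply. We reach $\zeta=1$ by analytic continuation, which converges because the projections $w\cdot u_j$ decay geometrically.

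For Theorem 1.5, every $T_\sigma f$ lies in the unit ball of the Hilbert space with kernel $e^{x\cdot x'/\sigma^2}$. The decomposition shows that $x\cdot x'$, for independent $x$ and $x'$, has the size it would have for independent coordinates $\pm k^{-\gamma}$. Its variance is then of order $\sum_k k^{-4\gamma}$, which converges exactly when $\alpha>4$.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. The product $a\cdot b$ is bilinear, also on complex vectors. The letter $C$ denotes absolute constants. A vector $X$ is *$\kappa$-subgaussian* if $\|v\cdot X\|_p\le\kappa\sqrt p\,|v|$ for all $v$ and all $p\ge1$. We suppress the precision to which convex programs are solved.

**Fact 2.1.** If $x$ is $\alpha$-light and $P$ is an orthogonal projection of rank $k$, then $\||Px|\|_p\le10(k+p)^{1/\alpha}$. In particular, the $k$-th largest eigenvalue of $\mathbf E\,xx^\top$ is at most $300k^{-2\gamma}$.

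*Proof.* We have $|Px|\le2\max_w|w\cdot x|$, where $w$ ranges over a $1/2$-net of size at most $5^k$. For $q=k+p$, this maximum has $L_q$ norm at most $5^{k/q}q^{1/\alpha}$. For the second claim, take $p=2$ and project to the top $k$ eigenvectors. ∎

**Sum of Squares.** Let $p$ be even. A *degree-$p$ pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on degree-$p$ forms in $v\in\mathbb R^n$ that is nonnegative on squares and satisfies $\tilde{\mathbf E}|v|^p=1$. Evaluation at a unit vector is an example. One can optimize over pseudo-expectations by a semidefinite program of size polynomial in $\binom{n+p}p$.

The function $a\mapsto\tilde{\mathbf E}(v\cdot a)^p$ is nonnegative and convex, since its value and its second directional derivatives are pseudo-expectations of squares. The tensor $\tilde{\mathbf E}v^{\otimes p}$ flattens to a positive semidefinite matrix of trace $1$, so its Frobenius norm is at most $1$.

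**Fact 2.2 ([DHPT25]).** If $X\in\mathbb R^n$ is $\kappa$-subgaussian and $p$ is even, then $(C\kappa\sqrt p)^p|v|^p-\mathbf E(v\cdot X)^p$ is a sum of squares of polynomials in $v$.

The theorem is stated in [DHPT25] for centered $X$. Multiplying $X$ by an independent sign removes that condition.

**Analytic Facts.** For $a\in\mathbb C^n$ and $g\sim\mathcal N(0,I_n)$, let $\mathcal E_g(a)=\exp(g\cdot a-a\cdot a/2)$. Then
$$\mathbf E_g[\mathcal E_g(a)\mathcal E_g(b)]=e^{a\cdot b},\qquad\|\mathcal E_g(a)\|_4\le e^{3|a|^2}.\tag{1}$$

**Fact 2.3 ($L_1$ Regression [KKMS08, FGV17]).** Let $\psi:\mathbb R^d\to\mathbb R^N$ satisfy $\mathbf E|\psi(x)|^2\le W^2$. Suppose that $\mathbf E|T_\sigma f-\beta\cdot\psi|\le\epsilon$ for some $|\beta|\le W$. Given $\psi$, an efficient SQ algorithm of complexity $\mathrm{poly}(N,W,1/\epsilon)$ finds a hypothesis with error at most $\mathrm{err}_\sigma(f)+\epsilon$.

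*Proof.* Minimize $\mathbf E|y-\beta'\cdot\psi|$ over $|\beta'|\le W$, to accuracy $\epsilon/2$, by subgradient descent. The coordinates of the stochastic subgradients have second moment at most $W^2$, so truncated queries estimate their means. The value reached is at most $2\,\mathrm{err}_\sigma(f)+3\epsilon/2$. For uniform $t\in[-1,1]$, the expected error of $\mathrm{sign}(\beta'\cdot\psi-t)$ is at most half this value. Choose $t$ from a fine grid. ∎

## 3 Main Results

Section 3.1 states the decomposition and an algorithmic version of it, and derives Theorem 1.3. Sections 3.2 and 3.3 prove the two decomposition statements. Section 3.4 proves Theorem 1.4.

### 3.1 The Learning Algorithm: Proof of Theorem 1.3

Given an integer $n_0\ge1$, put
$$n_j=2^jn_0,\qquad R_j=50\,n_j^{1/\alpha},\qquad s_j=R_j/\sqrt{n_j}=50\,n_j^{-\gamma},$$
and let $J\ge0$ be least with $n_J\ge d$.

**Proposition 3.1 (Multiscale Decomposition).** Let $x\in\mathbb R^d$ be $\alpha$-light. There are maps $u_0,\dots,u_J,r:\mathbb R^d\to\mathbb R^d$ with $x=\sum_ju_j(x)+r(x)$ such that:

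1. $|u_j(x)|\le2R_j$ for all $j$.
2. For all $a_1,\dots,a_J\in\mathbb R^d$ and $p\ge1$,
$$\Big\|\sum_{j\ge1}a_j\cdot u_j(x)\Big\|_p\le C\sqrt p\,\Big(\sum_{j\ge1}s_j^2|a_j|^2\Big)^{1/2}.$$
3. $\||r(x)|\|_p\le Cn_0^{1/\alpha}e^{-n_0/p}$ for $1\le p\le n_0$.

**Proposition 3.2 (Algorithmic Version).** Let $x\in\mathbb R^d$ be $\alpha$-light, with $n_0\ge C$ and $d\le2^{n_0}$. There is an efficient SQ algorithm of complexity $e^{O(n_0)}$ that outputs maps $\bar u_0,\dots,\bar u_J$, computable in time $e^{O(n_0)}$. With probability $0.998$ they satisfy:

- (a) $|\bar u_j(x)|\le2R_j$ for all $j$ and $x$.
- (b) $\mathbf E|x-\sum_j\bar u_j(x)|\le Cn_0e^{-n_0/2}$.
- (c) For each unit vector $w$, outside a set of $x$ of probability $Cn_02^{-\gamma n_0/2}$, we have $|w\cdot\bar u_j(x)|\le Cn_0^{1/\alpha}2^{-\gamma j/2}$ for all $j\ge0$.

The concept class enters only through the next lemma.

**Lemma 3.3.** There is an absolute constant $C_0\ge1$ such that the following holds with $\omega=C_0\sqrt\ell/\sigma$. For every $K$-index model $f$ and $\alpha$-light $x$, some complex measure $\nu$ on $\{|\xi|\le\omega\}$, of total variation at most $e^{C_0\ell}$, satisfies
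$$\mathbf E\Big|T_\sigma f(x)-\int e^{\mathrm i\xi\cdot x}\,d\nu(\xi)\Big|\le\epsilon .$$

*Proof.* Write $f(x)=f_0(Px)$, where $P$ has $K$ orthonormal rows. By Fact 2.1 and Gaussian concentration, $|P(x+\sigma z)|\le\rho:=C\sqrt{K+\log(1/\epsilon)}$ except with probability $\epsilon/2$. So setting $f_0$ to zero outside the ball $B_\rho$ costs at most $\epsilon/2$.

After this change, $|\hat f_0|\le\mathrm{vol}(B_\rho)\le(2\pi)^{K/2}e^{\rho^2/2}$. By Fourier inversion, $T_\sigma f_0$ is an integral of plane waves against a measure dominated by
$$\sigma^{-K}e^{\rho^2/2}\,\mathcal N(0,\sigma^{-2}I_K)=e^{O(\ell)}\,\mathcal N(0,\sigma^{-2}I_K).$$
For large $C_0$, this measure gives mass at most $\epsilon/2$ to $\{|\xi|>\omega\}$. ∎

*Proof of Theorem 1.3.* Fix $f$ with $\mathrm{err}_\sigma(f)\le\mathrm{OPT}_\sigma+\epsilon$, and put $\eta=\epsilon e^{-C_0\ell}$. By Lemma 3.3, approximating each plane wave to within $O(\eta)$ approximates $T_\sigma f$ to within $O(\epsilon)$.

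Let $\delta=\delta(\alpha)$ be small, and let $n_0$ be the least positive integer with
$$\omega n_0^{1/\alpha}+\log(1/\eta)\le\lambda:=\delta n_0 .$$
Then $n_0=O_\alpha(\ell+\omega^{\alpha/(\alpha-1)})$, $\lambda\ge1$, and $e^{-\lambda}\le\eta/\omega$. The constants in $O_\alpha(\lambda)$ below do not depend on $\delta$. Since $n_0\ge1/\delta$, a small enough $\delta$ ensures that
$$\mathrm{poly}(n_0)\,e^{O_\alpha(\lambda)-\Omega_\alpha(n_0)}\le e^{-\lambda}\tag{2}$$
for each of the finitely many such expressions that occur.

*Step 1: PCA.* Using truncated queries, estimate $\mathbf E\,xx^\top$ to within $e^{-2\lambda}$ in operator norm. By Fact 2.1, its $k$-th eigenvalue is at most $e^{-2\lambda}$ for some $k=e^{O_\alpha(\lambda)}\le2^{n_0}$. Let $P$ project to the top $\min(k,d)$ eigenvectors of the estimate. Then $\mathbf E|\xi\cdot(x-Px)|\le\sqrt3\,\omega e^{-\lambda}\le2\eta$ whenever $|\xi|\le\omega$. The vector $Px$ is again $\alpha$-light. At a cost of $2\eta$ per plane wave, we may therefore assume $d\le2^{n_0}$ and apply Proposition 3.2.

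*Step 2: analytic continuation.* Fix $|\xi|\le\omega$, and consider the entire function
$$G_x(\zeta)=\exp\Big(\mathrm i\sum_{j=0}^J\zeta^j\,\xi\cdot\bar u_j(x)\Big).$$
By (b) and (2), $\mathbf E|G_x(1)-e^{\mathrm i\xi\cdot x}|\le\eta$. Let $q_\xi(x)$ be the sum of the Taylor coefficients of $G_x$ at $0$ of orders $0,\dots,B$.

Outside the exceptional set of (c), we have $|\xi\cdot\bar u_j(x)|\le C\lambda2^{-\gamma j/2}$ for all $j$. For such $x$, $|G_x|\le e^{O_\alpha(\lambda)}$ on the circle $|\zeta|=2^{\gamma/4}$. Cauchy's estimates then give $|q_\xi(x)-G_x(1)|\le\eta$ for some $B=O_\alpha(\lambda)$.

Next define the concatenated vectors
$$\Phi(x)=\frac{\sqrt\lambda}{n_0^{1/\alpha}}\big(2^{-j}\bar u_j(x)\big)_{j=0}^J,\qquad a_\zeta=\frac{\mathrm i\,n_0^{1/\alpha}}{\sqrt\lambda}\big((2\zeta)^j\xi\big)_{j=0}^J ,$$
so that $G_x(\zeta)=e^{a_\zeta\cdot\Phi(x)}$. By (a), $|\Phi(x)|=O(\sqrt\lambda)$ for every $x$. Also $|a_\zeta|\le2\sqrt\lambda$ when $|\zeta|=1/4$. Cauchy's formula gives, for every $x$,
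$$q_\xi(x)=\operatorname*{avg}_{|\zeta|=1/4}\Big[e^{a_\zeta\cdot\Phi(x)}\sum_{b=0}^B\zeta^{-b}\Big].\tag{3}$$
In particular $|q_\xi|\le e^{O_\alpha(\lambda)}$ everywhere. By (2), the exceptional set contributes at most $\eta$ to the $L_1$ error. Adding the errors, the function $q=\mathrm{Re}\int q_\xi\,d\nu(\xi)$ satisfies $\mathbf E|T_\sigma f-q|\le6\epsilon$.

*Step 3: random features (cf. [RR07]).* By (1) and (3), we have $q(x)=\mathbf E_g[c(g)\,\mathcal E_g(\Phi(x))]$ for a real function $c$ with $\|c\|_4\le e^{O_\alpha(\lambda)}$. Draw $N=\lceil e^{n_0}\rceil$ independent Gaussian vectors $g_i$, and set
$$\psi_i(x)=\mathcal E_{g_i}(\Phi(x)),\qquad\beta_i=c(g_i)/N .$$
For each $x$, the estimate $\beta\cdot\psi(x)$ has mean $q(x)$ and variance at most $e^{O_\alpha(\lambda)}/N$. The expectations of $|\beta|^2$ and $|\psi(x)|^2$ are at most $e^{O(n_0)}$.

By Markov's inequality and (2), with probability $0.998$ Fact 2.3 applies with $W=e^{O(n_0)}$ and accuracy $7\epsilon$. The features $\psi$ do not depend on $f$. The total complexity is $d^{O(1)}e^{O(n_0)}$, and rescaling $\epsilon$ completes the proof. ∎

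### 3.2 Existence of the Decomposition: Proof of Proposition 3.1

Start from $v_J=x\,\mathbf 1\{|x|\le R_J\}$. For $j=J,\dots,1$, draw an independent standard Gaussian vector $g_j$ and an independent time $t_j=s_j^2(1+\mathrm{Exp}(1))$. Set
$$Y_j=v_j+\sqrt{t_j}\,g_j,\qquad m_j=\mathbf E[v_j\mid t_j,Y_j],\qquad v_{j-1}=m_j\,\mathbf 1\{|m_j|\le R_{j-1}\}.$$
Then $|v_j|,|m_j|\le R_j$, and Jensen's inequality shows that every $v_j$ is $\alpha$-light. We have
$$x=v_0+\sum_{j=1}^J(v_j-m_j)+\Big[(x-v_J)+\sum_{j=1}^J(m_j-v_{j-1})\Big].$$
Define $u_0(x)$, $u_j(x)$ and $r(x)$ as the conditional expectations, given $x$, of $v_0$, of $v_j-m_j$ and of the bracket. Property 1 is immediate. Property 3 rests on the fact that denoising shortens the vector.

**Claim 3.4.** $\Pr[|m_j|>R_{j-1}]\le e^{-n_j}$.

*Proof.* Condition on $t=t_j\ge s_j^2$, write $n=n_j$, and let $v$ be an independent copy of $v_j$. Put
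$$\Lambda(v,Y)=e^{v\cdot Y/t-|v|^2/(2t)},\qquad Z(Y)=\mathbf E_v\Lambda,\qquad\chi(Y)=\mathbf E_v\Lambda^2/Z^2 .$$
Here $Z$ is the density of $Y_j$ with respect to $\mathcal N(0,tI)$, and $\Lambda/Z$ is the density of the posterior with respect to the prior. Therefore
$$\mathbf E\sqrt{\chi(Y_j)}=\mathbf E_{Y\sim\mathcal N(0,tI)}\sqrt{\mathbf E_v\Lambda^2}\le\sqrt{\mathbf E_ve^{|v|^2/t}}\le e^{n/2}.$$
So $\chi(Y_j)\le e^{3n}$ except with probability $e^{-n}$.

On this event take $q=3n$, with conjugate exponent $q'$. Interpolating between $L_1$ and $L_2$ gives $\|\Lambda/Z\|_{q'}\le\chi^{1/q}\le e$. For every unit vector $w$, Hölder's inequality now yields
$$w\cdot m_j=\mathbf E_v[(w\cdot v)\Lambda/Z]\le e\,(3n)^{1/\alpha}\le R_{j-1}.\qquad∎$$

The claim gives $\||m_j-v_{j-1}|\|_p\le R_je^{-n_j/p}$. Fact 2.1 gives $\||x|\|_{n_J}\le R_J/e$, and hence $\||x-v_J|\|_p\le R_Je^{-n_J/p}$ for $p\le n_J$. Summing these bounds proves Property 3.

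For Property 2, let $D_x$ be the law of $x$, and let $D'$ be any law with $\mathrm{KL}(D'\|D_x)<\infty$. Run the same chain, with the same maps, from $x\sim D'$. Let $H_j$ be the relative entropy of the new law of $v_j$ with respect to the old one. Thus $H_J\le\mathrm{KL}(D'\|D_x)$.

**Claim 3.5.** For $j\ge1$, $\;|\mathbf E_{D'}u_j|^2\le10s_j^2(H_j-H_{j-1})$.

*Proof.* Write $s=s_j$. Let $\pi_t$ and $\pi'_t$ be the densities of $v_j+\sqrt t\,g_j$ in the old and new chains. Put
$$h_t=\mathrm{KL}(\pi'_t\|\pi_t),\qquad F_t=\int\pi'_t\,|\nabla\log(\pi'_t/\pi_t)|^2 .$$
Both laws of $v_j$ have compact support. So for $t>0$ we may use de Bruijn's identity $\frac{d}{dt}h_t=-F_t/2$, and Tweedie's formula $m_j=Y_j+t_j\nabla\log\pi_{t_j}(Y_j)$.

Given $t_j=t$, the mean of $v_j-m_j$ in the new chain is
$$-t\int\pi'_t\nabla\log\pi_t=t\int\pi'_t\nabla\log(\pi'_t/\pi_t),$$
which has length at most $t\sqrt{F_t}$. By Cauchy–Schwarz,
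$$|\mathbf E_{D'}u_j|^2\le\mathbf E[t_j^2]\,\mathbf E[F_{t_j}]=5s^4\,\mathbf E[F_{t_j}].$$
On $[s^2,\infty)$, the density of $t_j$ at $t$ equals $s^{-2}\Pr[t_j>t]$. Therefore
$$\mathbf E[F_{t_j}]=s^{-2}\,\mathbf E\int_{s^2}^{t_j}F_t\,dt=2s^{-2}\big(h_{s^2}-\mathbf E\,h_{t_j}\big).$$
Data processing gives $h_{s^2}\le H_j$. It also gives $\mathbf E\,h_{t_j}\ge H_{j-1}$, because $v_{j-1}$ is a function of $(t_j,Y_j)$. ∎

Let $X=\sum_{j\ge1}a_j\cdot u_j(x)$ and $S^2=\sum_{j\ge1}s_j^2|a_j|^2$. The bounds of Claim 3.5 telescope, so Cauchy–Schwarz gives $|\mathbf E_{D'}X|\le S\sqrt{10\,\mathrm{KL}(D'\|D_x)}$. By the Gibbs variational principle, for every real $\theta$,
$$\log\mathbf E\,e^{\theta X}=\sup_{D'}\big\{\theta\,\mathbf E_{D'}X-\mathrm{KL}(D'\|D_x)\big\}\le\tfrac52\theta^2S^2 .$$
This implies Property 2. ∎

### 3.3 Computing a Decomposition: Proof of Proposition 3.2

We have $J\le n_0$. For $1\le j\le J$, let $p_j$ be the least even integer with $p_j\ge n_0/j$. Then $p_j\le2n_0\le n_j$, $\;p_j\le3n_0/j$ and $n_j/p_j\le4^j$. Consequently,
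$$(n_j/p_j)^{p_j}\le64^{n_0},\qquad\binom{n_j+p_j}{p_j}=e^{O(n_0)}.\tag{4}$$

Draw an $n_*\times d$ standard Gaussian matrix $\Gamma$, where $n_*=64n_J$. Except with probability $2e^{-4n_0}$, its singular values lie in $[\sqrt{n_*}/2,\,2\sqrt{n_*}]$. For each $j\ge1$, cut $\Gamma$ into a family $\mathcal B_j$ of $n_*/n_j$ blocks, each with $n_j$ rows.

Let $\mathcal U$ be the convex set of tuples $u=(u_0,\dots,u_J)$ such that $|u_j|\le2R_j$ for all $j$, and $|\Pi u_j|\le10\sqrt{n_j}R_j$ for all $j\ge1$ and $\Pi\in\mathcal B_j$. Let $\mathcal P$ assign a degree-$p_j$ pseudo-expectation $\tilde{\mathbf E}_\Pi$ to each $\Pi\in\mathcal B_j$. For a large absolute constant $C_1\ge10$, define
$$\mathcal L_{\mathcal P}(x,u)=e^{n_0/2}\Big|x-\sum_{j=0}^Ju_j\Big|+\sum_{j=1}^J\;\operatorname*{avg}_{\Pi\in\mathcal B_j}\frac{\tilde{\mathbf E}_\Pi(v\cdot\Pi u_j)^{p_j}}{(C_1\sqrt{p_j}\,R_j)^{p_j}} .$$
This is convex in $u$. For a map $u:\mathbb R^d\to\mathcal U$, put
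$$\mathcal G(u)=\sup_{\mathcal P}\mathbf E_x\,\mathcal L_{\mathcal P}(x,u(x)).$$
We show that a map with $\mathcal G(u)=O(n_0)$ suffices, that one exists, and that one can be found.

*Such a map suffices.* Parts (a) and (b), and the case $j=0$ of (c), are immediate. For $j\ge1$, let $\mathcal G_j$ be the contribution of level $j$ to $\mathcal G(u)$, and write $p=p_j$. For $\Pi\in\mathcal B_j$, put $c_\Pi=\sup_{\tilde{\mathbf E}}\mathbf E_x\tilde{\mathbf E}(v\cdot\Pi u_j(x))^p$.

Any unit vector $w$ equals $\Gamma^\top\tilde w$ for some $|\tilde w|\le2/\sqrt{n_*}$. Cut $\tilde w$ into blocks $\tilde w_\Pi$. The triangle, Cauchy–Schwarz and power mean inequalities give
$$\|w\cdot u_j\|_p\le\sum_\Pi|\tilde w_\Pi|\,c_\Pi^{1/p}\le\frac2{\sqrt{n_j}}\Big(\operatorname*{avg}_\Pi c_\Pi\Big)^{1/p}=2C_1\sqrt p\,s_j\,\mathcal G_j^{1/p}.$$
By Markov's inequality, $|w\cdot u_j|$ exceeds $2C_1\sqrt p\,s_j2^{\gamma j/2}$ with probability at most $2^{-\gamma n_0/2}\mathcal G_j$. This threshold is at most $Cn_0^{1/\alpha}2^{-\gamma j/2}$. Summing over $j$ proves (c).

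*Such a map exists.* Take the maps $u_j$ of Proposition 3.1, which do not depend on $\Gamma$. Fix $j\ge1$ and drop the subscript. Consider the seminorm
$$\theta(g)=\sup_{q\ge1}\|g\cdot u(x)\|_q/\sqrt q\qquad(g\in\mathbb R^d).$$
By Property 2, $\theta$ is $Cs$-Lipschitz. The inequality $|t|^q\le q^{q/2}e^{t^2}$ gives
$$\theta(g)\le4R\;\mathbf E_x\exp\big((g\cdot u(x))^2/(16R^2)\big).$$
Since $|u|\le2R$, a standard Gaussian $g$ has $\mathbf E\,\theta(g)\le4\sqrt2R$. Gaussian concentration then gives $\|\theta(g)\|_n\le6R+Cs\sqrt n=O(R)$.

Given a block $\Pi$, the vector $\Pi u(x)$ is $\kappa$-subgaussian with $\kappa=\max_{|v|=1}\theta(\Pi^\top v)$. Using a $1/2$-net of size $5^n$ and $p\le n$, we get
$$\|\kappa\|_p\le\|\kappa\|_n\le10\|\theta(g)\|_n=O(R).$$
By Fact 2.2, for large $C_1$ each level contributes at most $1$ to $\mathcal G$, in expectation over $\Gamma$.

To obtain values in $\mathcal U$, reset $u_j(x)$ to zero whenever some $\Pi\in\mathcal B_j$ has $|\Pi u_j(x)|>10\sqrt{n_j}R_j$. For fixed $x$, this has probability at most $64\cdot2^{n_0}e^{-8n_j}$ over $\Gamma$. Resetting does not increase the pseudo-expectation terms. By Property 3, the first term of $\mathcal G$ still has expectation $O(1)$. So the resulting map $u^*$ has $\mathcal G(u^*)=O(n_0)$ with probability $0.999$.

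*Such a map can be found.* We run online gradient descent separately at every point $x$, against a common sequence of losses. Start with $u^{(1)}\equiv0$.

In round $i$, query the coordinates of each tensor $\mathbf E_x(\Pi u_j^{(i)}(x))^{\otimes p_j}$ in an orthonormal basis of the symmetric tensors. Then solve semidefinite programs to find $\mathcal P_i$ with
$$\mathbf E_x\,\mathcal L_{\mathcal P_i}(x,u^{(i)}(x))\ge\mathcal G(u^{(i)})-1 .$$
By (4) and the definition of $\mathcal U$, this has complexity $e^{O(n_0)}$. Define $u^{(i+1)}(x)$ from $u^{(i)}(x)$ by one projected subgradient step on $\mathcal L_{\mathcal P_i}(x,\cdot)$. This map can be evaluated at any $x$ by replaying $\mathcal P_1,\dots,\mathcal P_i$.

The gradient of $a\mapsto\tilde{\mathbf E}(v\cdot a)^p$ has length at most $p|a|^{p-1}$. By (4), the losses are therefore $e^{O(n_0)}$-Lipschitz on $\mathcal U$, whose diameter is also $e^{O(n_0)}$. The regret bound of [Zin03] shows that after $T=e^{O(n_0)}$ rounds, for every $x$,
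$$\frac1T\sum_i\mathcal L_{\mathcal P_i}(x,u^{(i)}(x))\le\frac1T\sum_i\mathcal L_{\mathcal P_i}(x,u^*(x))+1 .$$
Take expectations over $x$. By convexity, $\bar u=\frac1T\sum_iu^{(i)}$ satisfies $\mathcal G(\bar u)\le\mathcal G(u^*)+2$. ∎

### 3.4 The SQ Lower Bound: Proof of Theorem 1.4

We use the correlation between majority and parity, as in [KKMS08], and the counting argument of [BFJ+94]. Let the algorithm have complexity $Q$.

First take $x=0$ and $\mathbf E\,y=\pm4\epsilon$. A learner must identify the sign, which queries of tolerance $4\epsilon$ cannot do. So $Q>1/(4\epsilon)$.

Now let $k=\lfloor cM\rfloor$ for a small $c=c(\alpha)$. By the previous bound we may assume $k\ge1$. Let $x=k^{-\gamma}g$, padded with zeros, where $g$ is uniform on $\{\pm1\}^k$. This vector is $\alpha$-light, because
$$\|w\cdot x\|_p\le k^{-\gamma}\min(\sqrt p,\sqrt k)\le p^{1/\alpha}.$$
For $S\subseteq[k]$ of odd size $m$, let $y=\prod_{i\in S}g_i$, and let $f$ be the majority function on $S$. We use the formula
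$$T_\sigma\mathrm{sign}(t)=\frac2\pi\int_0^\infty e^{-\sigma^2\xi^2/2}\,\frac{\sin\xi t}{\xi}\,d\xi .$$
With $b=\sigma\sqrt m\,k^\gamma$ and $\varphi(t)=e^{-b^2t^2/2}/t$, it gives $\mathbf E[y\,T_\sigma f(x)]=\pm I$, where
$$I=\frac2\pi\int_0^\infty\varphi(t)\sin^mt\,dt\;\ge\;\frac1\pi\int_0^\pi\varphi(t)\sin^mt\,dt\;\ge\;\frac{e^{-5b^2}}{10\sqrt m}.\tag{5}$$
The first inequality holds because the integrals over consecutive half-periods alternate and decrease, and $\varphi(t+\pi)\le\varphi(t)/2$ on $(0,\pi]$. The second uses $\int_0^\pi\sin^mt\,dt\ge m^{-1/2}$.

We have $b^2\le\sigma^2k^{2-2/\alpha}\le c\log(1/\epsilon)$. Since $\epsilon\le\sigma$, we also have
$$\sqrt m\le\sqrt c\,\big(\sqrt{\log(1/\epsilon)}/\epsilon\big)^{\alpha/(2\alpha-2)},$$
and the exponent here is less than $1$. So $I\ge4\epsilon$ when $c$ is small. Competing with $f$ or $-f$, the learner must output $h$ with $\mathbf E[y\,h(x)]\ge2\epsilon$.

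Fix the learner's random bits, and answer its queries as if $y$ were an independent uniform sign. By Parseval's identity, each answer is invalid for at most $Q^2$ sets $S$. Likewise, the final hypothesis succeeds for at most $1/(4\epsilon^2)\le4Q^2$ sets. Averaging over $S$ gives $Q^3+4Q^2\ge0.99\cdot2^{k-1}$. Together with $Q>1/(4\epsilon)$, this proves the theorem. ∎

**Remark 3.6.** The power of $1/\epsilon$ in Theorem 1.3 must grow as $\alpha\downarrow2$. Fix $\sigma$ and an odd $m$. For large $k$, restricting the middle integral in (5) to $t\le1/b$ gives $I=\Omega_m(k^{-\gamma m})$. So $I\ge4\epsilon$ for some $k=\Theta_{m,\alpha}(\epsilon^{-1/(\gamma m)})$, and there are $\Omega_{m,\alpha}(\epsilon^{-1/\gamma})$ sets of size $m$. Since $m$ is arbitrary, any complexity bound $d^{O(1)}\epsilon^{-A}$ has $A\ge1/(3\gamma)$.

## 4 Smoothed Agnostic Learning of Arbitrary Concept Classes

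This section proves Theorem 1.5. Put $k_0=\sigma^{-1/\gamma}$, and note that $\Psi\ge\lfloor k_0\rfloor\ge k_0/2$.

**Lemma 4.1.** If $x$ and $x'$ are independent copies of an $\alpha$-light vector in $\mathbb R^d$, then $\mathbf E\,e^{4|x\cdot x'|/\sigma^2}\le e^{O_\alpha(\Psi)}$.

*Proof.* For an integer $p\ge k_0$, apply Proposition 3.1 with $n_0=p$. Primes denote quantities evaluated at $x'$. The vector $b=u_0+r$ satisfies $\||b|\|_p\le Cp^{1/\alpha}$, and
$$x\cdot x'=(b\cdot x'+x\cdot b'-b\cdot b')+\sum_{j\ge1}u_j\cdot\sum_{1\le i\le j}u_i'+\sum_{j\ge1}u_j'\cdot\sum_{1\le i<j}u_i .$$
By independence, the bracket has $L_p$ norm at most $Cp^{2/\alpha}$.

The inner sums have length $O_\alpha(R_j)$. Condition on them and apply Property 2. Each double sum then has $L_p$ norm $O_\alpha(\sqrt{pV})$, where
$$V=\sum_{j=1}^Jn_j^{1-4\gamma}\le2\sum_{p<k\le2d}k^{-4\gamma}\le4\sigma^4\Psi .$$
Thus $X=x\cdot x'/\sigma^2$ satisfies
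$$\|X\|_p=O_\alpha\big(p\,(k_0/p)^{2\gamma}+\sqrt{p\Psi}\big).$$
So there is an integer $p_0=O_\alpha(\Psi)$ with $\|X\|_p\le\max(p,p_0)/100$ for every integer $p\ge1$. Expanding the exponential gives $\mathbf E\,e^{4|X|}\le e^{p_0}+1$. ∎

*Proof of the upper bound.* Let $\mathcal K(x,x')=e^{x\cdot x'/\sigma^2}$. The diagonal of this kernel can be enormous, but we need only its off-diagonal values. Following [BBV06], we draw unlabeled points $x_1,\dots,x_{N'}$ and use the features $\psi_i=\mathcal K(x_i,\cdot)$.

Define $A:L_2(\mathcal N(0,I))\to L_2(D_x)$ by $(A\phi)(x)=\mathbf E_g[\phi(g)\,\mathcal E_g(x/\sigma)]$. This operator is Hilbert–Schmidt, because $\mathbf E\,e^{|x|^2/\sigma^2}<\infty$ by Fact 2.1. By (1), $AA^*$ has kernel $\mathcal K$.

Fix any Boolean $f$ with $\mathrm{err}_\sigma(f)\le\mathrm{OPT}_\sigma+\epsilon$. Then $T_\sigma f=A\phi$ for the unit vector $\phi(g)=f(\sigma g)$. Discarding the singular values of $A$ below $\epsilon$, we obtain $h\in L_2(D_x)$ with
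$$\|h\|_2\le1/\epsilon,\qquad\|T_\sigma f-AA^*h\|_2\le\epsilon .$$
The random elements $Z_i=h(x_i)\psi_i$ of $L_2(D_x)$ have mean $AA^*h$. Symmetrization and Hölder's inequality give
$$\mathbf E\Big\|\frac1{N'}\sum_iZ_i-AA^*h\Big\|_2\le\frac2{N'}\,\mathbf E\Big(\sum_i\|Z_i\|_2^2\Big)^{1/2}\le\frac{2\,(\mathbf E\|Z_1\|_2^{4/3})^{3/4}}{N'^{1/4}}\le\frac{2\,(\mathbf E\,\mathcal K^4)^{1/4}}{\epsilon\,N'^{1/4}} .$$
By Lemma 4.1, this is at most $\epsilon$ for some $N'=\epsilon^{-8}e^{O_\alpha(\Psi)}$.

The coefficients $\beta_i=h(x_i)/N'$ satisfy $\mathbf E|\beta|^2\le\epsilon^{-2}$, and $\mathbf E|\psi|^2=N'\,\mathbf E\,\mathcal K^2$. By Markov's inequality, with probability $0.995$ Fact 2.3 applies with accuracy $O(\epsilon)$ and $W=\mathrm{poly}(N')$. Simulate its queries from samples and rescale $\epsilon$. ∎

*Proof of the lower bound.* Identifying the sign of $\mathbf E\,y=\pm4\epsilon$ takes $\Omega(\epsilon^{-2})$ samples. So we may assume that $\Psi$ is large in terms of $\alpha$. We construct many $\alpha$-light distributions that remain distinguishable after the perturbation.

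Put $\rho_k=c\min(\sigma,k^{-\gamma})$, where $c=1/(1+\sqrt{\alpha/2})$. For $b\in\{\pm1\}^d$, let $D_b$ have independent coordinates: $x_k$ is uniform on $\pm\rho_k$ if $b_k=1$, and $x_k=0$ otherwise. For a unit vector $w$, the Cauchy–Schwarz and Khintchine inequalities give
$$\|w\cdot x\|_p\le\Big(\sum_{k\le p}\rho_k^2\Big)^{1/2}+\sqrt p\,\max_{k>p}\rho_k\le p^{1/\alpha}.$$
So every mixture of the $D_b$ is $\alpha$-light.

Draw independent uniform codewords $b^{(1)},\dots,b^{(H)}$, a uniform index $a\in[H]$, and $x\sim D_{b^{(a)}}$. Put $\tilde x=x+\sigma z$ and $t_k=\rho_k^2/\sigma^2\le1$. Then $V:=\sum_kt_k^2=c^4\Psi$. For each index $i$, consider the score
$$S_i(\tilde x)=\sum_kb_k^{(i)}t_k\big(\tilde x_k^2/\sigma^2-1\big).$$
Given $a$, the summands are independent and have subexponential norms $O(t_k)$. The mean of $S_i$ is $V/2$ if $i=a$, and $0$ otherwise. By Bernstein's inequality, each score deviates from its mean by $V/4$ or more with probability at most $2e^{-c'V}$.

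Take $H=\lfloor e^{c'V/2}\rfloor$. Then the largest score identifies $a$ with probability at least $0.99$. Fix codewords for which this holds.

Assign independent uniform signs $y_1,\dots,y_H$ to the components, and give an example from component $a$ the label $y_a$. For every choice of signs, the function $f(\tilde x)=y_{\arg\max_iS_i(\tilde x)}$ shows that $\mathrm{OPT}_\sigma\le0.01$. A successful learner therefore has expected error at most $0.12$.

With at most $H/2$ samples, however, a fresh example comes from an unseen component with probability at least $1/2$. Its label is then independent of the prediction, so the expected error is at least $1/4$. Hence more than $H/2=e^{\Omega_\alpha(\Psi)}$ samples are needed. ∎

## 5 Conclusions

On the scale of tails $\exp(-|t|^\alpha)$, the lower bound of [DK26] sits exactly at the boundary of tractability. For every $\alpha>2$ and fixed $\sigma$, halfspaces and $O(\log d)$-index models can be learned in fully polynomial time. Learning with no assumption on the concept has a separate threshold, at $\alpha=4$.

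Several quantitative questions remain. Theorem 1.4 requires $\epsilon\le\sigma$, and we do not know the SQ complexity when $\sigma$ is much smaller than $\epsilon$. We have not determined the best power of $1/\epsilon$, or the best dependence on $K$ for $2<\alpha\le4$. It would also be useful to know whether Theorem 1.3 can be achieved without semidefinite programming.
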